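# The exponential cost of symmetrization in complex-valued ICA of nearly Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that symmetrization, the usual device for making robust scatter matrices applicable to independent component analysis (ICA), can have an exponential statistical cost. We consider a fixed number $d\ge2$ of unit-variance complex sources. On the unit disc, the characteristic function of each source is at uniform distance at least $\gamma$ from every Gaussian one, where $\gamma$ is small. Under a fraction $\varepsilon$ of gross errors, the minimax bias of a separating matrix functional is of order $\min\{1,\varepsilon/\gamma\}$. Among functionals that depend only on the distribution of pairwise differences, it is of order $\min\{1,\varepsilon\exp(\Theta(\gamma^{-2}))\}$. The lower bound needs no continuity or equivariance, so it covers any number of symmetrized scatter and spatial scatter matrices. At the sources constructed for this bound, regular symmetrized estimators also have exponentially large asymptotic variance. At the same sources, an explicit pair of generalized covariance matrices using triples of observations has bias $O(\varepsilon/\gamma)$.

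## 1. Introduction

In complex-valued independent component analysis (ICA), one observes a mixture $z=As$ of mutually independent sources $s_1,\dots,s_d$ and seeks a separating matrix $W$ that undoes the unknown matrix $A$. The DOGMA method of Ollila et al. (2008) finds $W$ by whitening with a scatter matrix and then diagonalizing a spatial scatter matrix. It contains FOBI (Cardoso, 1989) as a special case, and robust matrices can be used in both steps.

Both matrices must have the IC-property: they must be diagonal when the components are independent. For asymmetric sources, the familiar robust matrices lack this property. The standard remedy is to evaluate them at the difference $z_1-z_2$ of two independent observations (Oja et al., 2006; Taskinen et al., 2007; Ollila et al., 2008, Lemma 2; Nordhausen and Tyler, 2015).

The known robustness cost of this *symmetrization* is mild. It at most doubles the contaminated fraction, and symmetrized scatter matrices can have positive or even maximal breakdown points (Dümbgen and Tyler, 2005; Roelant et al., 2009). It also removes skewness, which other ICA methods exploit (Hallin and Mehta, 2015; Virta et al., 2015). However, Cramér's theorem guarantees that a non-Gaussian source stays non-Gaussian after symmetrization. One might therefore hope to recover most of the loss with better weights, more matrices, or an arbitrary function of the distribution of $z_1-z_2$.

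In this paper we determine how far such improvements can go. For sources of non-Gaussianity at least $\gamma$, with $\gamma$ small and $d$ fixed, the best functional tolerates a contaminated fraction of order $\gamma$. The best symmetrized functional tolerates only
$$\exp(-\Theta(\gamma^{-2})).$$
To our knowledge, no earlier result bounds the performance of all symmetrized ICA functionals. We also show that the loss is not inherent in DOGMA: on our least favourable sources, it disappears when pairs of observations are replaced by triples.

The closest earlier work concerns the stability of Cramér's theorem. Sapogov (1951) obtained a rate of order $(\log(1/\delta))^{-1/2}$ for factors of a distribution within $\delta$ of a Gaussian, and Maloshevskii (1968) showed that it is sharp; see also Bobkov et al. (2013). Our exponent has the same origin, and Lemma A.3 is a version of Sapogov's argument. Closeness to a Gaussian does not by itself constrain an arbitrary functional. We need contaminations of two different ICA models whose symmetrizations agree *exactly*, with the amount of contamination proportional to the distance between the mixing matrices. For this we use the fact that reflecting one convolution factor preserves the distribution of differences, an idea from the theory of homometric sets (Rosenblatt and Seymour, 1982).

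Sections 2 and 3 give the notation and the contaminated model. Section 4 defines symmetrized functionals and a spatial scatter matrix based on triples. Section 5 states the bounds, Section 6 gives the DOGMA example, and Section 7 lists some open questions. All proofs are in the Appendix.

## 2. Complex random variables: Preliminaries

Let $j=\sqrt{-1}$. We identify $\mathbb C^d$ with $\mathbb R^{2d}$, with inner product $\langle t,z\rangle=\operatorname{Re}(t^Hz)$ and norm $|z|$. The characteristic function of $z$ is $\varphi_z(t)=E\exp(j\langle t,z\rangle)$. If a complex random variable $s$ has $Es=0$ and $E|s|^2=1$, then
$$|\varphi_s(t)-1|\le |t|^2/2. \tag{1}$$
Its *non-Gaussianity* is
$$\nu(s)=\inf_g\ \sup_{|t|\le1}|\varphi_s(t)-\varphi_g(t)|,$$
where $g$ ranges over all complex Gaussian variables, including non-circular and degenerate ones.

Throughout, $d\ge2$. The symbols $c$, $K$ and $\gamma_0$ denote positive constants that depend only on $d$ and may change from line to line.

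## 3. Complex-valued ICA model with outliers

Let $\mathcal S_\gamma$ be the class of source vectors $s$ with independent components satisfying

- **A1:** $Es_i=0$ and $E|s_i|^2=1$ for all $i$;
- **A2:** $\nu(s_i)\ge\gamma$ for all $i$.

No symmetry, circularity, density or higher moment is assumed. For a non-singular $A\in\mathbb C^{d\times d}$, the gross-error neighbourhood $\mathcal N_\varepsilon(As)$ consists of the distributions
$$F=(1-\varepsilon)F_{As}+\varepsilon F',$$
where $F_{As}$ is the distribution of $As$ and $F'$ is arbitrary.

Let $\mathcal G$ be the set of matrices with exactly one non-zero entry in each row and column. We measure the quality of separation by the minimum distance index of Ilmonen et al. (2010),
$$D(WA)=\frac1{\sqrt{d-1}}\inf_{G\in\mathcal G}\|GWA-I\|_F\in[0,1].$$

**Definition 1.** A *separating matrix functional* assigns a non-singular matrix $W(F)$ to a distribution $F$. Its *maximum bias* is
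$$b(W;\varepsilon,\gamma)=\sup\{D(W(F)A):\ s\in\mathcal S_\gamma,\ A\text{ non-singular},\ F\in\mathcal N_\varepsilon(As)\}.$$
Where $W(F)$ is undefined, the index is taken to be $1$.

## 4. Generalized covariance matrices

### 4.1. Symmetrized functionals

A positive definite hermitian functional $C$ is a *scatter matrix* if $C(F_{Az})=AC(F_z)A^H$ for every non-singular $A$. It is a *spatial scatter matrix* if this holds for unitary $A$. Given a scatter matrix $C_1$ and a spatial scatter matrix $C_2$, the DOGMA functional is
$$W(F_z)=U^HC_1(F_z)^{-1/2},$$
where $U$ is a unitary matrix of eigenvectors of $C_2$ evaluated at the whitened vector $C_1(F_z)^{-1/2}z$.

Write $F^{\rm sym}$ for the distribution of $z_1-z_2$, where $z_1,z_2$ are independent with distribution $F$. Its characteristic function is $|\varphi_{z_1}|^2$.

**Definition 2.** A functional is *symmetrized* if it depends on $F$ only through $F^{\rm sym}$.

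The covariance matrix and all cumulants of even order are symmetrized. Definition 2 therefore covers FOBI and JADE with mean centering, and the estimators E3 and E4 of Ollila et al. (2008). It also covers DOGMA with any two symmetrized matrices, and joint diagonalization of any family of them.

### 4.2. A spatial scatter matrix based on triples

Let $z_1,z_2,z_3$ be independent with distribution $F$, and put $r_a=z_a-(z_1+z_2+z_3)/3$. Define the $d\times d^2$ matrix $T(F)$ by
$$T(F)_{i,(k,l)}=E\left[e^{-|r_1|^2-|r_2|^2-|r_3|^2}\,r_{1i}\,r_{1k}\,r_{1l}^*\right],$$
and let
$$C_{\rm tri}(F)=I+T(F)T(F)^H .$$
The kernel is bounded and translation invariant, so neither moments nor centering are needed.

**Lemma 1.** *$C_{\rm tri}$ is a spatial scatter matrix with the IC-property.*

The ingredients are familiar. Squares of third-moment matrices appear in Loperfido (2015), and Gaussian weights are used in robust ICA by Chen et al. (2013).

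## 5. Limits of ICA based on symmetrization

### 5.1. Least favourable sources

Let $R_\theta$ be the real rotation of the first two complex coordinates through the angle $\theta$.

**Theorem 1.** *For $0<\gamma\le\gamma_0$ there are a source vector $s^\gamma\in\mathcal S_\gamma$ and a diagonal matrix $\Sigma$, with diagonal entries in $[2,3]$, having the following property. Put $A_\theta=R_\theta\Sigma$. If*
$$0<\theta\le\pi/8\qquad\text{and}\qquad \theta\,e^{-c/\gamma^2}\le\varepsilon<1,$$
*then there are $F_+\in\mathcal N_\varepsilon(A_\theta s^\gamma)$ and $F_-\in\mathcal N_\varepsilon(A_{-\theta}s^\gamma)$ such that $F_+^{\rm sym}=F_-^{\rm sym}$.*

Taking $\theta=\pi/8$, a contaminated fraction $e^{-c/\gamma^2}$ prevents every symmetrized functional from distinguishing two mixing matrices that differ by a rotation of $45^\circ$. Knowing the source distributions does not help.

The sources have smooth positive densities, Gaussian tails, and distinct skewnesses of order $\gamma$. The construction starts from a Gaussian characteristic function multiplied by a cubic phase of size $\gamma$, a phase that symmetrization would erase. This product is not a characteristic function. Its inverse Fourier transform is, however, positive up to a distance of order $1/\gamma$ from the origin, so an exponentially small correction makes it a density.

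**Remark 1.** The complex field offers other symmetrizations. If $\omega\ne1$ is an $m$th root of unity, evaluating a scatter matrix at $\sum_{k=1}^m\omega^kz_k$ also gives the IC-property. Theorem 1 holds for each of these, with constants that also depend on $m$.

### 5.2. Minimax bias

Let $B(\varepsilon,\gamma)$ be the infimum of $b(W;\varepsilon,\gamma)$ over all separating matrix functionals. Let $B_{\rm sym}(\varepsilon,\gamma)$ be the infimum over symmetrized ones. Our main result shows that the order $\gamma^{-2}$ of the exponent in Theorem 1 is exact.

**Theorem 2.** *For $0<\gamma\le\gamma_0$ and $0<\varepsilon<1$,*
$$c\min\{1,\varepsilon/\gamma\}\le B(\varepsilon,\gamma)\le\min\{1,K\varepsilon/\gamma\}, \tag{2}$$
$$c\min\{1,\varepsilon e^{c/\gamma^2}\}\le B_{\rm sym}(\varepsilon,\gamma)\le\min\{1,\varepsilon e^{K/\gamma^2}\}. \tag{3}$$

The bounds hold for arbitrarily small $\varepsilon$. They describe both the sensitivity to infinitesimal contamination and the fraction at which the bias becomes of order one.

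The upper bounds are attained by selecting any ICA model compatible with $F$, respectively $F^{\rm sym}$, at contamination level $\varepsilon$. This is the minimum distance principle of Donoho and Liu (1988). We do not propose it as an algorithm.

### 5.3. Asymptotic variance

The loss also appears without outliers. Consider estimating $\theta$ near $0$ in the submodel $z=A_\theta s^\gamma$, with everything else known.

**Definition 3.** An estimator of $\theta$ is *regular symmetrized* if, at $\theta=0$,
$$\hat\theta=\frac1n\sum_{k=1}^n\{h(z_k)-Eh(z_k)\}+o_P(n^{-1/2}),$$
where
$$h(x)=E\,g(x-A_0s^\gamma),\qquad \frac{d}{d\theta}E\,h(A_\theta s^\gamma)\Big|_{\theta=0}=1, \tag{4}$$
for some real, even, measurable function $g$ of at most polynomial growth.

The first condition in (4) is the form of the linear term of an average over pairwise differences. It is preserved under the delta method. The second condition is the differentiated form of Fisher consistency.

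**Theorem 3.** *For $0<\gamma\le\gamma_0$, every regular symmetrized estimator in this submodel has asymptotic variance*
$$\operatorname{var}h(A_0s^\gamma)\ge e^{c/\gamma^2}.$$

## 6. A DOGMA example

Let $C_1$ be the symmetrized $M$-functional defined by
$$C_1=E\left[\frac{d+1}{1+y^HC_1^{-1}y}\,yy^H\right],\qquad y\sim F^{\rm sym}, \tag{5}$$
whenever the solution exists and is unique. It is a scatter matrix with the IC-property (Ollila et al., 2008, Lemma 2). Let $W_{\rm tri}$ be the DOGMA functional based on $C_1$ and $C_{\rm tri}$.

**Theorem 4.** *Let $0<\gamma\le\gamma_0$, let $s^\gamma$ be the source vector of Theorem 1, and let $0\le\varepsilon<1$. For every non-singular $A$ and every $F\in\mathcal N_\varepsilon(As^\gamma)$,*
$$D(W_{\rm tri}(F)A)\le K\varepsilon/\gamma .$$
*If $F_n$ is the empirical distribution of $n$ independent observations from $F$, then*
$$E\,D(W_{\rm tri}(F_n)A)\le K(\varepsilon+n^{-1/2})/\gamma .$$

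These sources can thus be separated to any fixed accuracy from $O(\gamma^{-2})$ observations, with a contaminated fraction of order $\gamma$. Symmetrization is still used for whitening. The exponential loss arises when it is also used to find the unitary factor.

## 7. Conclusions and open questions

For nearly Gaussian sources in fixed dimension, symmetrization raises the best worst-case sensitivity to outliers from order $1/\gamma$ to $\exp(\Theta(\gamma^{-2}))$. No choice of weights and no increase in the number of symmetrized matrices can prevent this.

The result is a worst-case statement, and the least favourable sources are asymmetric. We have not determined the constant in the exponent or its dependence on $d$. Theorem 4 concerns the least favourable sources only. It would be useful to have an equally simple estimator that attains (2) over the whole class $\mathcal S_\gamma$.

## Appendix. Proofs

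**Proof of Lemma 1.** A unitary transformation $U$ leaves the weight unchanged and acts on the three indices of $T$ by $U$, $U$ and the complex conjugate of $U$. Hence $TT^H$ becomes $UTT^HU^H$.

The weight is a product of factors $w_i=\exp(-\sum_a|r_{ai}|^2)$, one for each coordinate. Exchangeability and $\sum_ar_{ai}=0$ give $E[w_ir_{1i}]=0$. Unless $i=k=l$, one of the three indices occurs exactly once. For independent components the corresponding entry of $T$ then vanishes, so $TT^H$ is diagonal. $\square$

For the next lemma we work in $\mathbb R^k$ with $k=2$ or $4$. Let $\Gamma_v$ be the Gaussian distribution with mean zero and covariance $vI$, and let $n_v$ be its density. For signed measures put
$$\|\mu\|_*=\int e^{2|x|}\,d|\mu|(x).$$
This norm is submultiplicative under convolution and under products of measures.

For a real homogeneous cubic $p$, let $P$ be the symmetric trilinear form with $p(t)=P(t,t,t)$. Let $\|p\|$ be the maximum of $|P|$ over triples of unit vectors. Let $\Lambda_p$ and $\Lambda_p'$ be the real signed measures with Fourier transforms
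$$e^{-|t|^2/2+jp(t)}\qquad\text{and}\qquad jp(t)e^{-|t|^2/2}.$$

**Lemma A.1.** *For sufficiently small $\|p\|>0$, there is a compactly supported probability measure $N_p$ such that*
$$\|N_p-\Lambda_p\|_*\le e^{-c/\|p\|^2},\qquad \|\Lambda_p-\Gamma_1\|_*\le K\|p\|,\qquad \|\Lambda_p-\Gamma_1-\Lambda'_p\|_*\le K\|p\|^2 .$$
*For orthogonal $O$, the image of $N_p$ under $O$ is $N_{p\circ O^T}$. In particular, $N_{-p}$ is the reflection of $N_p$.*

We also put $N_0=\Gamma_1$.

*Proof.* Let $r=1/(24\|p\|)$. For $|y|\le2r$,
$$3|P(t,t,y)|\le|t|^2/4,\qquad |p(y)|\le|y|^2/12.$$
The first bound allows the contour shift $t\mapsto t-jy$ in the inversion formula for the density $\lambda_p$ of $\Lambda_p$. It gives
$$\lambda_p(x)=\frac{e^{-\langle x,y\rangle+|y|^2/2-p(y)}}{(2\pi)^k}\int e^{-|t|^2/2+3P(t,t,y)+jp(t)+j\langle t,\,y-x-\nabla p(y)\rangle}\,dt. \tag{A.1}$$

Suppose $|x|\le r$. The map $y\mapsto x+\nabla p(y)$ sends the ball of radius $2r$ into itself and has Lipschitz constant at most $1/2$. At its fixed point, the integral in (A.1) equals
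$$\int e^{-|t|^2/2+3P(t,t,y)}\cos p(t)\,dt\ \ge\ \int e^{-3|t|^2/4}dt-\frac{\|p\|^2}2\int|t|^6e^{-|t|^2/4}dt .$$
This is positive for small $\|p\|$. Thus $\lambda_p>0$ on the ball of radius $r$.

For $|x|>r$, the choice $y=rx/|x|$ gives $|\lambda_p(x)|\le Ke^{-5r|x|/12}$. The part of $\Lambda_p$ outside the ball therefore has norm at most $Ke^{-r^2/4}$.

Next shift the contour by $y=3x/|x|$ and put $w=jp(t-jy)$. Then $|w|\le K\|p\|(1+|t|)^3$ and $\operatorname{Re}w\le1+|t|^2/4$. The inequalities
$$|e^w-1|\le|w|e^{(\operatorname{Re}w)_+},\qquad |e^w-1-w|\le|w|^2e^{(\operatorname{Re}w)_+}$$
bound the densities of $\Lambda_p-\Gamma_1$ and $\Lambda_p-\Gamma_1-\Lambda_p'$ by $K\|p\|e^{-3|x|}$ and $K\|p\|^2e^{-3|x|}$. This proves the last two estimates.

Finally, restrict $\Lambda_p$ to the ball of radius $r$ and normalize it to obtain $N_p$. Since $\Lambda_p$ has total mass one and bounded norm, the first estimate follows. The construction commutes with orthogonal maps. $\square$

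**Proof of Theorem 1.** Let $\tau>0$ be small. We write $\delta=e^{-c/\tau^2}$, decreasing $c$ when necessary.

*The sources.* Let $q(t)=|t|^2\operatorname{Re}t$ on $\mathbb C$. For $i=1,\dots,d$, the mean $m_i$ of $N_{i\tau q}$ is $O(\delta)$, because $\Lambda_{i\tau q}$ has mean zero. If $m_i\neq0$, add an atom of mass $|m_i|$ at $-m_i/|m_i|$ and normalize. This gives a compactly supported distribution $M_i$ with mean zero and
$$\|M_i-\Lambda_{i\tau q}\|_*\le K\delta .$$
Take independent $x_i\sim M_i*\Gamma_3$. Then $\sigma_i^2=E|x_i|^2=8+O(\delta)$ and $E|x_i|^2x_i=-8i\tau+O(\delta)$. Put $s_i=x_i/\sigma_i$ and $\Sigma=\operatorname{diag}(\sigma_i)$, so that $A_\theta s=R_\theta x$.

Uniformly in $t$,
$$\varphi_{s_i}(t)=\exp\{-2|t|^2/\sigma_i^2+j\,i\tau q(t)/\sigma_i^3\}+O(\delta).$$
Hence the imaginary part of $\varphi_{s_i}(1)\varphi_{s_i}(-1/2)^2$ is at least $c\tau$. For a Gaussian variable this product is real, so $3\nu(s_i)\ge c\tau$. Taking $\tau$ to be a sufficiently large constant multiple of $\gamma$ gives $s^\gamma=s\in\mathcal S_\gamma$.

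*Two distributions with the same symmetrization.* It suffices to work with the first two coordinates, since the others can be appended independently at the end. Put
$$p(t)=\tau\{q(t_1)+2q(t_2)\},\qquad p_\theta=p\circ R_\theta^T,\qquad M=M_1\otimes M_2=\Lambda_p+Z,$$
where $\|Z\|_*\le K\delta$. Writing $R_\theta Z$ for the image of $Z$, the distribution of $R_\theta x$ is
$$F_\theta=\Lambda_{p_\theta}*\Gamma_3+(R_\theta Z)*\Gamma_3. \tag{A.2}$$

Define the cubics $b=(p_\theta-p_{-\theta})/2$ and $a=p_\theta-p-b$. Their norms are at most $K\tau\theta$, and $p+a\pm b=p_{\pm\theta}$. Set
$$X=M*\Gamma_1*N_a,\qquad \tilde F_\pm=X*N_{\pm b}.$$

Since $e^{-u/\theta^2}\le\theta e^{-u}$ for $u\ge1$ and $\theta\le1$, Lemma A.1 gives
$$\|N_a*N_{\pm b}-\Lambda_a*\Lambda_{\pm b}\|_*\le K\theta\delta .$$
It also gives $\|\Lambda_a*\Lambda_{\pm b}-\Gamma_2\|_*\le K\tau\theta$. Comparing Fourier transforms shows that
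$$\Lambda_p*\Gamma_1*\Lambda_a*\Lambda_{\pm b}=\Lambda_{p_{\pm\theta}}*\Gamma_3 .$$
Consequently,
$$\tilde F_\pm=\Lambda_{p_{\pm\theta}}*\Gamma_3+Z*\Gamma_3+\mu_\pm*\Gamma_1,\qquad\|\mu_\pm\|_*\le K\theta\delta .$$
We have $n_1(x-y)\le Ke^{-|x|+|y|}$ and
$$|n_3(x-R_{\pm\theta}y)-n_3(x-y)|\le K\theta|y|e^{-|x|+|y|}.$$
Subtracting (A.2) therefore gives the following bound for the densities:
$$|\tilde f_\pm(x)-f_{\pm\theta}(x)|\le K\theta\delta\,e^{-|x|}. \tag{A.3}$$

*Passing to gross errors.* Let $L$ be the distribution with density proportional to $e^{-|x|}$, and put
$$F_\pm=\{(1-\varepsilon)X+\varepsilon L\}*N_{\pm b}.$$
Since $N_{-b}$ is the reflection of $N_b$, the characteristic functions of $F_+$ and $F_-$ have the same modulus. Thus $F_+^{\rm sym}=F_-^{\rm sym}$.

The density of $L*N_{\pm b}$ is at least
$$ce^{-|x|}\int e^{-|y|}\,dN_{\pm b}(y)\ge ce^{-|x|},$$
by Jensen's inequality and $\|N_{\pm b}\|_*\le K$. If $\varepsilon\ge K\theta\delta$ with $K$ large enough, (A.3) shows that $F_\pm-(1-\varepsilon)F_{\pm\theta}$ is a non-negative measure. Its mass is $\varepsilon$, so $F_\pm\in\mathcal N_\varepsilon(A_{\pm\theta}s^\gamma)$. For small $\gamma$, the constant $K$ can be absorbed into the exponent. $\square$

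For Remark 1, note that the substitution $t\mapsto\omega t$ multiplies each monomial of $p_\theta-p_{-\theta}$ in $t$ and its conjugate by $\omega$ or $\omega^*$. Hence $b(t)-b(\omega t)=p_\theta(t)-p_{-\theta}(t)$ has a real cubic solution of norm $O(\tau\theta)$. Use this $b$ above, and replace $N_{-b}$ by $N_{b(\omega\,\cdot)}$, the image of $N_b$ under multiplication by $\omega^{-1}$. Rotating one convolution factor in this way preserves the distribution of $\sum_k\omega^kz_k$.

The upper bounds need two more lemmas. The first is a quantitative form of the finite-difference argument behind the Darmois–Skitovich theorem (Kagan et al., 1973). Write $\Delta_\alpha\ell(t)=\ell(t+\alpha)-\ell(t)$ and $h_0=1/(8\sqrt d)$.

**Lemma A.2.** *Let $s$ and $s'$ have independent components satisfying A1. Let $A,A'$ be non-singular, with $\eta=D(A'^{-1}A)/\sqrt d>0$. Suppose that one of the following holds:*

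*(a) $\sup|\varphi_{As}-\varphi_{A's'}|\le\delta$, in which case put $\psi_i=\varphi_{s_i}$;*

*(b) $\sup\big||\varphi_{As}|^2-|\varphi_{A's'}|^2\big|\le\delta$, in which case put $\psi_i=|\varphi_{s_i}|^2$.*

*Then some index $i$ has the following property. Let $\Omega$ be a closed disc about $0$, of radius at least $1/4$, on which $|\psi_i|\ge m>0$. Suppose that $\rho=40\delta/(\eta m^2)\le1$, and let $\ell=-\log\psi_i$ be the continuous branch with $\ell(0)=0$. Then*
$$|\Delta_\alpha\Delta_\beta\ell(t)-\Delta_\alpha\Delta_\beta\ell(0)|\le\rho \tag{A.4}$$
*whenever $|\alpha|,|\beta|\le h_0$ and $t,t+\alpha,t+\beta,t+\alpha+\beta\in\Omega$.*

*If the radius of $\Omega$ is at least $T+1/4$ with $T\ge1$, there is a Gaussian characteristic function $e^{-Q}$ with $|\ell-Q|\le KT^2\rho$ on $|t|\le T$. In case (b), $Q$ is a non-negative real quadratic form.*

*Proof.* Let $u_1,\dots,u_d$ be the columns of $(A'^{-1}A)^H$, scaled to unit length. We first show that there are $i$ and $k\ne l$ with
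$$|u_{ki}|\ge d^{-1/2},\qquad |u_{li}|\ge\eta. \tag{A.5}$$
For each $k$, choose $i(k)$ with $|u_{k,i(k)}|\ge d^{-1/2}$. If (A.5) never holds, then $k\mapsto i(k)$ is a permutation, because $\eta\le d^{-1/2}$. All other entries then have modulus below $\eta$. The squared distance from the $i(k)$th coordinate vector to the line through $u_k$ is below $(d-1)\eta^2$. This gives $D(A'^{-1}A)^2<d\eta^2$, a contradiction.

Express both characteristic functions, or their squared moduli, in the frequency variable $\xi=A^Ht$. The first becomes $\Psi(\xi)=\prod_n\psi_n(\xi_n)$. The second is a product of $d$ factors, and a shift along $u_k$ changes only its $k$th factor. Hence, for all $a,b\in\mathbb C$,
$$|\Psi(\xi+au_k+bu_l)\Psi(\xi)-\Psi(\xi+au_k)\Psi(\xi+bu_l)|\le4\delta. \tag{A.6}$$

Let $\xi$ have $i$th coordinate $t$ and all other coordinates zero. Take $|a|,|b|\le1/8$, and put $\alpha=au_{ki}$ and $\beta=bu_{li}$. By (1), at each of the four points in (A.6), the factors other than $\psi_i$ have a product of modulus at least $15/16$. Divide (A.6) by its second term and take logarithms. This gives
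$$|\Delta_\alpha\Delta_\beta\ell(t)-\kappa(a,b)|\le10\delta/m^2,$$
where $\kappa(a,b)$ does not depend on $t$. The branch is fixed by continuously shrinking $(a,b)$ to zero.

By (A.5), this covers $|\alpha|\le h_0$ and $|\beta|\le\eta/8$. For $|\beta|\le h_0$, split $\beta$ into $\lceil1/\eta\rceil$ equal steps and sum. Subtracting the same relation at $t=0$ proves (A.4).

Now fix a smooth probability density $\chi$ supported in $|\alpha|\le h_0$, and let $Sf(t)=\int f(t+\alpha)\chi(\alpha)\,d\alpha$. Integrate (A.4) against $\chi$ or a first derivative of $\chi$ in each of $\alpha$ and $\beta$. On $|t|\le T$, each of
$$(S-1)^2\ell,\qquad \nabla S(S-1)\ell,\qquad \nabla^2S^2\ell$$
is then within $K\rho$ of a constant. The identity
$$\ell=(S-1)^2\ell-2S(S-1)\ell+S^2\ell$$
shows that $\ell$ is within $KT^2\rho$ of a polynomial $Q$ of degree at most two.

Since $\ell(0)=0$ and $\ell(-t)=\ell(t)^*$, we may take $Q$ to be an imaginary linear form plus a real quadratic form. In case (b) the linear form can be dropped. Since $\operatorname{Re}\ell\ge0$, any negative eigenvalue of the quadratic form is at least $-K\rho$. Replacing such eigenvalues by zero completes the proof. $\square$

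**Lemma A.3.** *Let $\varphi$ be the characteristic function of a real variable with mean zero and variance at most one. Suppose that, for some $\sigma^2\in[0,2]$,*
$$\big||\varphi(t)|^2-e^{-\sigma^2t^2}\big|\le e^{-T^2}\qquad(|t|\le T).$$
*If $T$ exceeds an absolute constant, then $|\operatorname{Im}\varphi(t)|\le K/T$ for $|t|\le1$.*

*Proof.* Add an independent standard normal variable and call the sum $X$. Let $X'$ be an independent copy, and let $Y$ be centered Gaussian with variance $v=2(1+\sigma^2)\le6$. By Fourier inversion, the densities of $X-X'$ and $Y$ differ by at most $e^{-T^2}$. Their total variation distance is therefore at most $2Te^{-T^2}+\Pr(|Y|>T)$.

Chebyshev's inequality gives $\Pr(|X'|\le2)\ge1/2$, so
$$\Pr(|X|>T)\le2\Pr(|X-X'|>T-2).$$
Put $X_0=X1_{\{|X|\le T\}}$, and define $X_0'$ likewise. For large $T$, both $\Pr(X_0\neq X)$ and the total variation distance between $X_0-X_0'$ and $Y$ are at most $e^{-T^2/13}$. By the Cauchy–Schwarz inequality, $|EX_0|\le\sqrt2e^{-T^2/26}$.

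Let $m(\zeta)=Ee^{\zeta X_0}$ and $R=T/50$. For complex $|\zeta|\le R$,
$$|m(\zeta)m(-\zeta)-e^{v\zeta^2/2}|\le2e^{2TR-T^2/13}+E\big[e^{R|Y|}1_{\{|Y|>2T\}}\big]\le\tfrac12e^{-3R^2}.$$
Since $|e^{v\zeta^2/2}|\ge e^{-3R^2}$, the function $m$ has no zeros in this disc.

For real $|\lambda|\le R$, Jensen's inequality gives $m(-\lambda)\ge e^{-1}$, so $m(\lambda)\le e^{4R^2}$. As $|m(\zeta)|\le m(\operatorname{Re}\zeta)$, we obtain $\operatorname{Re}\log m\le4R^2$ on the disc.

Write $\log m(\zeta)=\sum_{k\ge1}a_k\zeta^k$. Carathéodory's inequality for analytic functions with bounded real part gives $|a_k|\le8R^{2-k}$. Here $a_1=EX_0$ and $a_2$ is real. Thus $|\operatorname{Im}m(jt)|\le K/T$ for $|t|\le1$. Finally, $|m(jt)-e^{-t^2/2}\varphi(t)|\le2e^{-T^2/13}$. $\square$

**Proof of Theorem 2.** *Lower bounds.* Every non-singular $W$ satisfies
$$\max\{D(WA_\theta),D(WA_{-\theta})\}\ge c\theta\qquad(0<\theta\le\pi/8). \tag{A.7}$$
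Indeed, suppose $G_\pm WA_{\pm\theta}=I+E_\pm$ with $G_\pm\in\mathcal G$ and $E_\pm$ small. Then
$$G_+G_-^{-1}=(I+E_+)\,\Sigma^{-1}R_{-2\theta}\Sigma\,(I+E_-)^{-1}.$$
The left side has one non-zero entry in its first row. The first row of $\Sigma^{-1}R_{-2\theta}\Sigma$ has two entries of modulus at least $c\theta$. Hence $\|E_+\|_F+\|E_-\|_F\ge c\theta$.

Apply Theorem 1 with $\theta=\min\{\pi/8,\varepsilon e^{c/\gamma^2}\}$. A symmetrized functional takes the same value at $F_+$ and $F_-$, so (A.7) gives the lower bound in (3).

By (A.3) and Lemma A.1, the total variation distance between $F_\theta$ and $F_{-\theta}$ is at most
$$K\theta e^{-c/\gamma^2}+\|N_b-N_{-b}\|_*\le K\gamma\theta .$$
Choose $\theta=\min\{\pi/8,\varepsilon/(K\gamma)\}$. Then $(1-\varepsilon)\max\{f_\theta,f_{-\theta}\}$ has integral at most $1-\varepsilon^2$. Completing it to a probability density gives a distribution in both gross-error neighbourhoods. Now (A.7) gives the lower bound in (2).

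*Upper bound in (2).* Given $F$, select $A'$ and $s'\in\mathcal S_\gamma$ with $F\in\mathcal N_\varepsilon(A's')$, if these exist, and put $W(F)=A'^{-1}$. If also $F\in\mathcal N_\varepsilon(As)$, case (a) of Lemma A.2 holds with $\delta=4\varepsilon$. We may assume $\eta>0$.

By (1), we can take $\Omega$ of radius $5/4$, $m=7/32$ and $T=1$. The function $e^{-w}$ is $1$-Lipschitz on $\operatorname{Re}w\ge0$. So either $\rho>1$ or $\gamma\le\nu(s_i)\le K\rho$. In both cases $\eta\le K\varepsilon/\gamma$.

*Upper bound in (3).* Given $F^{\rm sym}$, select $A'$ and $s'\in\mathcal S_\gamma$ such that some member of $\mathcal N_\varepsilon(A's')$ has this symmetrization, and put $W=A'^{-1}$. If $F\in\mathcal N_\varepsilon(As)$, case (b) of Lemma A.2 holds with $\delta=8\varepsilon$. Again assume $\eta>0$.

Put $T=K_1/\gamma$, $N=\lceil(T+1)/h_0\rceil$ and $m=e^{-N^2-1}$. Suppose, for a contradiction, that
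$$\delta/\eta\le e^{-K_2T^2}. \tag{A.8}$$
For $K_2$ large, this ensures $\rho\le1$ and $KT^2\rho\le e^{-T^2}$, with $K$ as in Lemma A.2.

Let $\Omega$ be the largest closed disc about $0$, of radius at most $T+1$, on which $\psi_i\ge m$. By (1), it contains $|t|\le1/4$, where $0\le\ell\le1/15$. For $t\in\Omega$, apply (A.4) with $\alpha=\beta=t/N$. The sequence $\ell(kt/N)$, $0\le k\le N$, starts at zero, has first increment at most $1$, and has second differences at most $2$. Hence $\ell(t)\le N^2$. So $\psi_i>m$ on $\Omega$, and continuity forces its radius to be $T+1$.

Lemma A.2 now gives a non-negative quadratic form $Q$ with $|\ell-Q|\le e^{-T^2}$ on $|t|\le T$. Evaluating on $|t|=1/4$ shows that $Q(t)\le2|t|^2$. Apply Lemma A.3 to $\langle u,s_i\rangle$ for every unit $u\in\mathbb C$. It gives $|\operatorname{Im}\varphi_{s_i}|\le K/T$ on the unit disc. There we also have $\operatorname{Re}\varphi_{s_i}\ge1/2$ and $|\varphi_{s_i}|=e^{-\ell/2}$. Therefore
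$$\nu(s_i)\le\sup_{|t|\le1}|\varphi_{s_i}(t)-e^{-Q(t)/2}|\le K/T .$$
For large $K_1$ this contradicts A2. Thus (A.8) fails, and for small $\gamma$,
$$D(WA)=\sqrt d\,\eta\le\varepsilon e^{K/\gamma^2}.\qquad\square$$

**Proof of Theorem 3.** We use the notation of the proof of Theorem 1. Measures on the first two coordinates are multiplied by the distribution of $(x_3,\dots,x_d)$ where needed. A dot denotes the derivative at $\theta=0$, and $\check\mu$ is the reflection of $\mu$.

Let $\Xi$ be the odd signed measure with Fourier transform $j\dot p(t)e^{-3|t|^2/2}$. Its density is $\pi(x)n_3(x)$, where $\pi$ is a polynomial of degree at most three with bounded coefficients. Put $V=M*\Xi$. The measure
$$V*\check F_0=M*\check M*\Gamma_3*\Xi$$
is odd. Since $g$ is even,
$$\int h\,dV=\int g\,d(V*\check F_0)=0. \tag{A.9}$$

Differentiating (A.2) gives
$$\dot F-V=-Z*\Xi+\frac d{d\theta}(R_\theta Z)*\Gamma_3\Big|_{\theta=0}.$$
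This measure has mass zero and total variation at most $K\delta$. Its density $\varrho$ with respect to $F_0$ therefore satisfies $E\varrho=0$ and $E|\varrho|\le K\delta$.

Write $(x_1,x_2)=y+y'$, where $y\sim M$ and $y'\sim\Gamma_3$ are independent. Differentiating $f_\theta(x)=\int n_3(x-R_\theta y)\,dM(y)$ shows that
$$\varrho=E\big[\langle\dot Ry,y'\rangle/3-\pi(y')\ \big|\ y+y'\big].$$
Since $\|M\|_*\le K$, Jensen's inequality gives $E\varrho^4\le K$. By Hölder's inequality,
$$E\varrho^2\le(E|\varrho|)^{2/3}(E\varrho^4)^{1/3}\le K\delta^{2/3}.$$

Differentiation under the integral in (4) is valid, because $M$ has compact support and $h$ has polynomial growth. By (4) and (A.9),
$$1=\int h\,d(\dot F-V)=\operatorname{cov}(h,\varrho)\le K\delta^{1/3}(\operatorname{var}h)^{1/2}.$$
As $\delta=e^{-c/\gamma^2}$, the claim follows. $\square$

**Proof of Theorem 4.** The DOGMA functional is equivariant whenever its eigenvalues are distinct. We may therefore take $A=\Sigma$, so that the uncontaminated distribution $F_0$ is that of $x=(x_1,\dots,x_d)^T$.

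*Whitening.* Equation (5) is the stationarity condition for
$$J_F(C)=(d+1)E\log\frac{1+y^HC^{-1}y}{1+|y|^2}+\log\det C .$$
Consider a curve $C^{1/2}e^{uH}C^{1/2}$, $u\in\mathbb R$, with $H$ hermitian. Along it, the integrand is the logarithm of a sum of exponentials in $u$, up to a constant, and $\log\det$ is affine. So $J_F$ is convex along every such curve. A stationary point with positive definite Hessian is therefore the unique solution of (5).

At $F=\Gamma_4$ on $\mathbb C^d$, symmetry reduces (5) to the scalar equation
$$(d+1)E\frac{|y|^2}{\lambda^2+|y|^2}=d .$$
It has a solution $\lambda_0>0$. The Hessian at $\lambda_0^2I$ is positive definite, because the second derivative of the integrand along each non-constant curve is positive almost surely.

Near $\lambda_0^2I$, the first three derivatives of the integrand are bounded uniformly in $y$. Taylor's theorem gives the following stability property. If $C$ is close to $\lambda_0^2I$, the Hessian of $J_F$ at $C$ is close to the Gaussian one, and the gradient has small norm $\zeta$, then $C_1(F)$ exists and lies within $K\zeta$ of $C$.

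Since $F_0\to\Gamma_4$ in total variation as $\tau\to0$, this property and the IC-property give
$$C_1(F_0)=\operatorname{diag}(\lambda_i^2),\qquad\lambda_i\to\lambda_0 .$$

*Eigenvalue gaps.* By Lemma A.1, the distribution of $x_i$ differs by $O(\tau^2)$ in total variation from the signed density $\{1+i\tau S(x)\}n_4(x)$, where
$$S(x)=\frac{q(\nabla)n_4(x)}{n_4(x)}=-\frac{|x|^2\operatorname{Re}x}{64}+\frac{\operatorname{Re}x}4 .$$
Take three independent scalar variables $y_a\sim\Gamma_4$, with residuals $r_a$ about their average. Put $Y=\sum_a|r_a|^2r_a$. The average is circular Gaussian and independent of the residuals, and $\sum_ar_a=0$. Hence
$$E\Big[\sum_aS(y_a)\ \Big|\ r_1,r_2,r_3\Big]=-\operatorname{Re}Y/64 .$$

Let $w_\lambda=\exp(-\sum_a|r_a|^2/\lambda^2)$. Symmetry gives $E[w_\lambda Y]=0$ for every $\lambda$. Expanding the threefold product measure, we find that after whitening $F_0$,
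$$T_{i,(i,i)}=i\tau\{\beta+o(1)\},\qquad \beta=-\frac{(Ew_{\lambda_0})^{d-1}}{192\lambda_0^3}\,E[w_{\lambda_0}Y\operatorname{Re}Y].$$
Here $\operatorname{Re}\beta<0$. All other entries vanish, by the proof of Lemma 1. Thus $\|T\|_F\le K\tau$, and $C_{\rm tri}$ is diagonal with eigenvalue gaps at least $c\tau^2$.

*Perturbation.* Consider the gradient and Hessian of $J_F$ at $C_1(F_0)$, and the matrix $T$ computed after the fixed transformation $C_1(F_0)^{-1/2}$. Each is an expectation of a bounded kernel in at most three observations. Let $\zeta$ be their largest deviation from the values at $F_0$. At $F$ we have $\zeta\le K\varepsilon$. At $F_n$, the usual variance bound for bounded $V$-statistics gives $E\zeta\le K(\varepsilon+n^{-1/2})$.

Suppose $\zeta\le c\tau$. By the stability property, the whitening matrix changes by at most $K\zeta$. The kernel of $T$ has a uniformly bounded derivative with respect to the whitening matrix near $\lambda_0^{-1}I$. Hence $T$ changes by at most $K\zeta$, and $C_{\rm tri}$ changes by at most $K(\tau\zeta+\zeta^2)\le K\tau\zeta$.

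Dividing by the gaps shows that the eigenvectors change by at most $K\zeta/\tau$, up to phase and order. Thus $D\le K\zeta/\tau$. For $\zeta>c\tau$, the same bound follows from $D\le1$. Since $\tau$ is a constant multiple of $\gamma$, both assertions follow. $\square$

## References

Bobkov, S., Chistyakov, G., Götze, F., 2013. Stability problems in Cramér-type characterization in case of i.i.d. summands. Theory Probab. Appl. 57.

Cardoso, J.-F., 1989. Source separation using higher order moments. In: Proc. IEEE ICASSP.

Chen, P., Hung, H., Komori, O., Huang, S.-Y., Eguchi, S., 2013. Robust independent component analysis via minimum γ-divergence estimation. IEEE J. Sel. Top. Signal Process. 7.

Donoho, D.L., Liu, R.C., 1988. The "automatic" robustness of minimum distance functionals. Ann. Statist. 16.

Dümbgen, L., Tyler, D.E., 2005. On the breakdown properties of some multivariate M-functionals. Scand. J. Statist. 32.

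Hallin, M., Mehta, C., 2015. R-estimation for asymmetric independent component analysis. J. Amer. Statist. Assoc. 110.

Ilmonen, P., Nordhausen, K., Oja, H., Ollila, E., 2010. A new performance index for ICA: Properties, computation and asymptotic analysis. In: Latent Variable Analysis and Signal Separation. Springer.

Kagan, A.M., Linnik, Yu.V., Rao, C.R., 1973. Characterization Problems in Mathematical Statistics. Wiley.

Loperfido, N., 2015. Singular value decomposition of the third multivariate moment. Linear Algebra Appl. 473.

Maloshevskii, S.G., 1968. Sharpness of an estimate of N.A. Sapogov on the stability of Cramér's theorem. Theory Probab. Appl. 13.

Nordhausen, K., Tyler, D.E., 2015. A cautionary note on robust covariance plug-in methods. Biometrika 102.

Oja, H., Sirkiä, S., Eriksson, J., 2006. Scatter matrices and independent component analysis. Austrian J. Statist. 35.

Ollila, E., Oja, H., Koivunen, V., 2008. Complex-valued ICA based on a pair of generalized covariance matrices. Comput. Statist. Data Anal. 52.

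Roelant, E., Van Aelst, S., Croux, C., 2009. Multivariate generalized S-estimators. J. Multivariate Anal. 100.

Rosenblatt, J., Seymour, P.D., 1982. The structure of homometric sets. SIAM J. Algebraic Discrete Methods 3.

Sapogov, N.A., 1951. The stability problem for a theorem of Cramér. Izv. Akad. Nauk SSSR Ser. Mat. 15.

Taskinen, S., Sirkiä, S., Oja, H., 2007. Independent component analysis based on symmetrised scatter matrices. Comput. Statist. Data Anal. 51.

Virta, J., Nordhausen, K., Oja, H., 2015. Joint use of third and fourth cumulants in independent component analysis. arXiv:1505.02613.
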